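# Optimal Global Regret for Online Nonconvex Optimization with a Single Window-Smoothed Function Value

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online nonconvex optimization when the only feedback in each round is one value of the average of the last $w$ losses. This Window-SVO feedback was introduced by Guan, Zhou and Liang (2023) for local regret. We determine its minimax *global* regret against an oblivious adversary. For $s$-Hölder losses on $[0,1]^d$ and every window between a constant and $T^{1/4}$, the regret is
$$\widetilde\Theta\big(\sqrt T+T^{1-s/d}+T(wT)^{-s/(d+s)}\big).$$
Ordinary bandit feedback forces $\widetilde\Omega(T^{1-s/(d+2s)})$, so a constant window changes the exponent of $T$. For Lipschitz losses on an interval, $w=2$ already lowers the regret from $T^{2/3}$ to the full-information order $\sqrt T$. For arbitrary bounded losses on $N$ decisions and large $T$, the regret is $\Theta(\sqrt{T\log N}+\sqrt{NT/w})$, whereas an adaptive adversary forces $\Omega(\sqrt{NT})$ for every $w$. Our algorithms query only the point they play. They rest on a deterministic inequality that converts excess variance of a moving average into negative regret.

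**Keywords:** Online nonconvex optimization; window-smoothed function; single function value oracle; global regret.

## 1. Introduction

In online optimization, a learner chooses $x_t$, pays $f_t(x_t)$, and is compared with the best fixed decision in hindsight. For nonconvex losses, seeing only $f_t(x_t)$ is costly. The optimal regret is of order $\sqrt{NT}$ on $N$ decisions (Auer et al., 2002; Audibert and Bubeck, 2009). It is about $T^{(d+1)/(d+2)}$ for Lipschitz losses on a cube (Kleinberg, 2004; Héliou et al., 2021). Full information gives $\widetilde O(\sqrt T)$ in both cases.

Guan et al. (2023) proposed another single-value oracle, which evaluates the average $F_t$ of the last $w$ losses at one point. It models a learner that can score one candidate per round on a buffer of recent data. Their SkipOGD algorithm matches the local regret of a two-point method, and they anticipated wider uses for the approach. Local regret, however, only certifies that gradients are small.

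We ask what one window value per round is worth for the original goal of competing with the best decision. It might seem to be worth less than $f_t(x_t)$. It is stale and does not reveal the loss just paid. An adversary can also repeat each loss $w$ times, so that averaging removes no noise. We show that it is worth much more, and we determine how much.

(a) **Lipschitz and smooth losses.** We obtain the minimax rate up to logarithms for every dimension and smoothness order (Theorems 3 and 4). For constant windows the comparison is as follows.

| Losses | Lower bound for $w=1$ | Minimax rate with a window | Sufficient window |
|---|---|---|---|
| Lipschitz | $T^{(d+1)/(d+2)}$ | $T^{d/(d+1)}$ | $2$ |
| Lipschitz gradient | $T^{(d+2)/(d+4)}$ | $T^{\max\{1/2,\,d/(d+2)\}}$ | $d+2$ |
| $s$-Hölder | $T^{(d+s)/(d+2s)}$ | $T^{\max\{1/2,\,d/(d+s)\}}$ | $\binom{d+\lceil s\rceil-1}{d}+1$ |

The second row is the loss class of Guan et al. (2023), restricted to a cube. If the query may differ from the decision, as in their model, $w=3$ suffices for that row.

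(b) **Arbitrary losses on a finite set.** For large $T$, the minimax regret is $\Theta(\sqrt{T\log N}+\sqrt{NT/w})$ with absolute constants (Theorems 1 and 2). Thus one value per round matches full information once $w\ge N/\log N$. Against an adaptive adversary, no window improves on $\sqrt{NT}$.

(c) **A variance inequality for moving averages.** Both upper bounds use the fact that a bounded sequence whose moving average has mean square well above $1/w$ is predictable from past window values (Lemma 1). Replaying earlier decisions earns enough from this predictability to pay for the excess variance.

## 2. Related Works

**Local regret:** Hazan et al. (2017) introduced window-smoothed local regret, and Hallak et al. (2021) extended it to composite losses. Guan et al. (2023, 2024) studied hard per-round oracle limits. The recent results of Robert and Bianchin (2026) and Hallak (2026) also concern stationarity. The latter shows that sublinear window-smoothed local regret can coexist with linear dynamic regret. We know of no earlier characterization of global regret under Window-SVO feedback.

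**Global regret with partial feedback:** Krichene et al. (2015) treat nonconvex losses with full information. The accuracy $T^{-s/(d+2s)}$ for noisy function values is classical; see Wang et al. (2018). Feedback graphs (Mannor and Shamir, 2011) and additional observations (Seldin et al., 2014) interpolate between bandits and full information by revealing the losses of several decisions. Composite anonymous feedback (Cesa-Bianchi et al., 2018) aggregates losses of *past decisions* and makes the problem harder. Braverman et al. (2026) put a sliding window in the benchmark rather than in the feedback.

**Estimators and negative regret:** The closest technique is that of Bubeck et al. (2019). For path-length bounds, they subtract the previous observation and bias play toward the previous arm to cancel a variance term; see also Zhang (2026). Our replay rule extends this idea to signed biases at many lags, and our adaptive lower bound uses their construction. Residual estimators also appear in Zhang et al. (2022) and Guan et al. (2023).

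We further use hybrid regularizers (Bubeck et al., 2018; Zimmert and Seldin, 2020), chaining (Cesa-Bianchi et al., 2017), barycentric spanners (Awerbuch and Kleinberg, 2008), and a sampling argument in the style of Clarkson (1995). Lemma 1 is a pathwise martingale-type inequality, as in Rakhlin and Sridharan (2017). Its proof uses a sector condition suggested by Helson and Szegő (1960).

## 3. Problem Formulation

The losses $f_1,\dots,f_T:\mathcal X\to[0,1]$ are fixed in advance, with $T\ge2$. Set $f_t=0$ for all other $t$. For a window $1\le w\le T$, let
$$F_t=\frac1w\sum_{j=0}^{w-1}f_{t-j}.$$
In round $t$, a randomized learner commits to a decision $x_t$ and a query $z_t$. It pays $f_t(x_t)$ and observes only $F_t(z_t)$. We distinguish two kinds of learner.

- A **free-query learner** may choose any $z_t\in\mathcal X$.
- A **bandit learner** must choose $z_t=x_t$.

Our lower bounds hold for free-query learners, and hence for both kinds.

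**Definition 1** *The global regret is*
$$\mathfrak R(T)=\mathbb E\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).$$

We consider $\mathcal X=[N]$ with $N\ge2$ and no further assumption, and $\mathcal X=[0,1]^d$ under the following assumption.

**Assumption 1** *Fix $s>0$ and put $s_0=\lceil s\rceil-1$. Each $f_t$ belongs to the class $\mathcal H^s$ of functions $[0,1]^d\to[0,1]$ whose partial derivatives of orders $1,\dots,s_0$ are bounded by $1$, and whose partial derivatives of order $s_0$ are $(s-s_0)$-Hölder with constant $1$.*

Let $D=\binom{d+s_0}{d}$ be the dimension of the space of polynomials of degree at most $s_0$. On a cube of side $r$, every $f\in\mathcal H^s$ is within $O(r^s)$ of such a polynomial.

On $[N]$, constants are absolute. On $[0,1]^d$, they may depend on $d$ and $s$. Tildes hide logarithmic factors.

## 4. Turning Window Variance into Negative Regret

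### 4.1. Why the Direct Approach Fails

For two decisions $i,j$, let $y_t=f_t(i)-f_t(j)$ and $Y_t=\frac1w\sum_{k=0}^{w-1}y_{t-k}$. The variance of a residual estimator is governed by $\sum_tY_t^2$. This sum is $O(T/w)$ in expectation for independent centered $y_t$, but an adversary can make it $\Omega(T)$.

One could try to recover the excess by favoring the decision with the smaller recent average. That rule can lose. For $y_t=\cos(3\pi t/(2w))$ and large $w$, the mean of $Y_t^2$ is of constant order while the mean of $Y_{t-1}y_t$ is negative. In addition, every zero-mean sequence of period $w$ has zero moving average, so the feedback hides part of the loss sequence.

### 4.2. A Replay Scheme

A suitable combination of older window values overcomes both obstacles.

**Lemma 1** *For every $w$ there is a finitely supported real sequence $(a_k)_{k\ge1}$, with $\Gamma:=1+\sum_k|a_k|=O(\log^4(2w))$, such that every finitely supported real sequence $y$ and its moving average $Y$ satisfy*
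$$\sum_tY_t^2\le\sum_{\tau<t}a_{t-\tau}Y_\tau y_t+\frac8w\sum_ty_t^2.$$

The last term has the order expected under independence. The first term is the gain from bets that depend only on past window values. We apply the inequality on *epochs*, which are intervals of $\ell\ge\Gamma w^2$ rounds.

**Lemma 2** *For each epoch $E$ there are coefficients $b_{t,\tau}$ with $\sum_\tau|b_{t,\tau}|\le8\ell$ for every $t$, such that every sequence with $|y_t|\le1$ satisfies*
$$\sum_{t}Y_t^2\le\sum_{\tau<t}a_{t-\tau}Y_\tau y_t+\frac{9\ell}w,\qquad \Big(\sum_{t}y_t\Big)^2\le\sum_{\tau<t}b_{t,\tau}Y_\tau y_t+38\ell.$$
*All summation indices range over $E$.*

Fix a distribution $q$ on $[N]$ and weights $0\le\lambda_i\le1/(32\Gamma)$ and $0\le\mu\le1/(256\ell)$. Define
$$c_{t,\tau}(i,j)=\frac{\lambda_i+\lambda_j}2a_{t-\tau}+\mu b_{t,\tau},\qquad \pi_{t,\tau}=\frac{|a_{t-\tau}|}{2\Gamma}+\frac{|b_{t,\tau}|}{16\ell}.$$
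Then $\sum_\tau\pi_{t,\tau}\le1$ and $|c_{t,\tau}|\le\pi_{t,\tau}/16$, so the probabilities below are valid.

**Algorithm 1: Replay epoch.** For each $t\in E$:

1. Draw $X_t\sim q$ and a fair bit $\xi_t$, independently.
2. If $\xi_t=0$, select at most one earlier round $\tau\in E$, choosing $\tau$ with probability $\pi_{t,\tau}$.
3. If a round $\tau$ with $\xi_\tau=1$ was selected, play $X_\tau$ with probability
$$\frac12-\frac{8c_{t,\tau}(X_\tau,X_t)}{\pi_{t,\tau}}F_\tau(X_\tau).$$
In all other cases, play $X_t$.

When $\xi_\tau=1$, the point $X_\tau$ was played, so a bandit learner knows $F_\tau(X_\tau)$. Put $L=\sum_{t\in E}f_t$ and
$$Q=\sum_{i,j}q_iq_j\Big[\lambda_i\sum_{t\in E}\big(F_t(i)-F_t(j)\big)^2+\mu\big(L(i)-L(j)\big)^2\Big].\tag{1}$$

**Lemma 3** *The expected loss of Algorithm 1 is at most*
$$\langle q,L\rangle-Q+\frac{9\ell}{w}\langle q,\lambda\rangle+38\mu\ell.$$

We combine replay with mirror descent on $\mathcal P=\{p\in\Delta_N:p_i\ge1/(NT)\}$. The regularizer is $\Psi(p)=\sum_i\psi(p_i)$, with Bregman divergence $\mathcal D$. We require that $h=1/\psi''$ be positive and nondecreasing on $(0,\infty)$, with $h(2x)\le4h(x)$ and $h(x)\le\eta x$.

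**Algorithm 2: ReplayOMD.** Start with $q_1$ uniform. In each epoch $e$, toss a fair coin.

- On heads, run a *measuring procedure* at $q_e$ that returns $g\in\mathbb R^N$. Set $q_{e+1}=\arg\min_{p\in\mathcal P}\{2\langle p,g\rangle+\mathcal D(p,q_e)\}$.
- On tails, run Algorithm 1 at $q_e$ and set $q_{e+1}=q_e$.

Write $L_e,Q_e$ for the values of $L,Q$ in epoch $e$. The weights $\lambda$ may depend on $q_e$.

**Proposition 1** *Suppose that $\ell\le T$ and that $\langle q_e,\lambda\rangle\le\bar\lambda$ always. Suppose also that, conditionally on earlier epochs, the measuring procedure at $q=q_e$ has the following properties.*

*(M1) Each decision has marginal distribution $q$.*

*(M2) Up to a multiple of $\mathbf 1$, the mean $\mathbb Eg$ is within $\beta$ of $L_e+r_{e-1}-r_e$ in maximum norm. Here $r_e\in[0,w]^N$ is deterministic and $r_0=0$.*

*(M3) For some $\bar g$ that differs from $g$ by a random multiple of $\mathbf 1$,*
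$$\mathbb E\sum_i\Big[16h(q_i)\bar g_i^2+2|\bar g_i|\,\mathbf 1\Big\{\bar g_i<-\frac{q_i}{8h(q_i)}\Big\}\Big]\le Q_e+V.$$

*Then*
$$\mathfrak R(T)\le\max_{p\in\mathcal P}\Psi(p)-\Psi(q_1)+w+1+\frac{2T}\ell\Big(2\beta+V+2\eta w^2+19\mu\ell+\frac{5\bar\lambda\ell}w\Big).$$

The quantity $Q_e$, which the adversary controls, does not appear in the bound.

## 5. Window-SVO Feedback on a Finite Decision Set

We begin with the lower bounds.

**Theorem 1** *Consider any free-query learner on $[N]$.*

*(i) Some fixed loss sequence gives*
$$\mathfrak R(T)\ge\Omega\Big(\min\Big\{T,\;N+\sqrt{T\log N}+\sqrt{NT/w}\Big\}\Big).$$

*(ii) If $f_t$ may depend on earlier queries, then for every $w$ some adversary gives*
$$\max_i\mathbb E\sum_t\big(f_t(x_t)-f_t(i)\big)\ge\Omega\big(\min\{T,\sqrt{NT}\}\big).$$

**Discussion.** By (ii), no analysis that also applies to adaptive adversaries can improve on $\sqrt{NT}$. We use obliviousness in Lemma 3, where the future loss of a point must not react to that point having been sampled.

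Our measuring procedure plays independent $X_t\sim q$ and returns
$$g_i=\frac1{q_i}\sum_{t\in E}\mathbf 1\{X_t=i\}\big(F_t(X_t)-v_t\big).\tag{2}$$
Here $v_t=F_{t-1}(X_{t-1})$, except that $v_t=0$ in the first round of the epoch. We take
$$\psi(x)=\frac{x\log x}\eta-\frac{4\sqrt x}{\eta'}-\gamma\log x,\qquad \lambda_i=\frac{32h(q_i)}{q_i^2},\qquad \mu=16\eta,$$
with
$$\ell=\lceil\Gamma\rceil w^2,\quad \eta=\min\Big\{\sqrt{\tfrac{\log N}T},\tfrac1{4096\ell}\Big\},\quad \eta'=\sqrt{\tfrac wT},\quad \gamma=1024\Gamma+8\log(NT).$$

**Theorem 2** *With these choices, Algorithm 2 is a bandit learner with*
$$\mathfrak R(T)\le O\Big(\sqrt{T\log N}+\sqrt{NT/w}+(N+w^2)\log^5(NT)\Big).$$

The first term is the full-information cost. The second is the cost of exploration when each observation has variance $1/w$. Combining the two theorems gives the minimax rate.

**Corollary 1** *For both kinds of learner, the minimax regret is*
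$$\Theta\big(\sqrt{T\log N}+\sqrt{NT/w}\big)\quad\text{whenever}\quad T\ge(Nw+w^4)\log^{10}(NT).$$
*For all $N\le T$ and $w\le T^{1/4}$, it is $\widetilde\Theta(N+\sqrt T+\sqrt{NT/w})$.*

## 6. Window-SVO Feedback with Lipschitz and Smooth Losses

Define
$$\mathcal R(T,w)=\sqrt T+T^{1-s/d}+T(wT)^{-s/(d+s)}.$$

**Theorem 3** *For every free-query learner, some sequence satisfying Assumption 1 gives $\mathfrak R(T)\ge\widetilde\Omega(\mathcal R(T,w))$. If $w=1$, some such sequence gives $\mathfrak R(T)\ge\widetilde\Omega(T^{1-s/(d+2s)})$.*

**Discussion.** The bound for $w=1$ hides a small bump under random constant offsets. A window defeats this construction. With $w=2$, alternately playing $x$ and $x'$ makes the observed windows tile the time axis at both points. The difference of their cumulative losses is then known up to $O(1)$, however long the alternation lasts. A gap $\epsilon$ is detected in about $1/\epsilon$ rounds instead of $1/\epsilon^2$.

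To exploit smoothness, we compare $D+1$ nearby points in this way. These points must be playable at no extra expected cost, and the next lemma supplies them.

Let $G$ be the grid of spacing $1/\lceil T^{1/\min\{s,1\}}\rceil$, identified with $[N]$. Restricting the comparator to $G$ costs $O(1)$ regret, and $\log N=O(\log T)$. A *stencil* is a functional $Sf=\sum_{j=0}^D\omega_jf(y_j)$ with $y_j\in G$, $|\omega_j|\le1$ and $\sum_j\omega_j=0$.

**Lemma 4** *There is $\kappa=O(\log T)$, with $\kappa\ge2D$, for which the following holds. For every $q\in\mathcal P$ and $m\ge0$, there are random finite families $\{(u_\alpha,S_\alpha)\}_{\alpha\in\mathcal A_k}$, $k=0,\dots,m$, of nonzero functions $u_\alpha:G\to\mathbb R$ and stencils. Writing*
$$\Delta_kf=\sum_{\alpha\in\mathcal A_k}u_\alpha\,S_\alpha f,\qquad \rho_\alpha=\frac{\langle q,|u_\alpha|\rangle}\kappa,$$
*they satisfy:*

*(i) For $f\in\mathcal H^s$, the function $f-\sum_k\Delta_kf$ is within $O(2^{-ms})$ of a constant on $G$. Also $|S_\alpha f|=O(2^{-ks})$ for $\alpha\in\mathcal A_k$.*

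*(ii) Pointwise, $\sum_{\alpha\in\mathcal A_k}|u_\alpha|\le2D$. Also $\mathbb E|\mathcal A_k|=O(\kappa^22^{kd})$.*

*(iii) For each $k$ and $y\in G$, we have $\mathbb E\sum_{\alpha\in\mathcal A_k}\rho_\alpha\mathbf 1\{y\text{ is a point of }S_\alpha\}\le q(y)/2$.*

Let $m\ge0$ be the largest integer such that
$$\epsilon:=2^{-ms}\ge\max\{T^{-1/2},\,T^{-s/d},\,(wT)^{-s/(d+s)}\}.\tag{3}$$
Among the numbers $w,2w,4w,\dots$, let $\ell_k$ be the least that is at least $2^{ks}$. Let $\ell$ be the least that is at least $\max\{\Gamma w^2,1/\epsilon\}$. With $y_{\alpha,j}$ denoting the $j$th point of $S_\alpha$, put
$$\bar q_{k,j}(y)=\mathbb E\sum_{\alpha\in\mathcal A_k}\rho_\alpha\mathbf 1\{y_{\alpha,j}=y\}\le q(y)/2.$$

**Algorithm 3: Measuring epoch with interleaved stencils.**

1. Draw the families of Lemma 4 and an independent uniform level $k\in\{0,\dots,m\}$.
2. Let $J=\lfloor w/(D+1)\rfloor$, and take the offsets $o=1+i(D+1)$ for $0\le i<J$. Cut the epoch into intervals of length $\ell_k$. For each interval and offset, the rounds congruent to $o,\dots,o+D$ modulo $w$ form a *batch*. In rounds outside all batches, play from $q$.
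3. Independently for each batch, choose $\alpha\in\mathcal A_k$ with probability $\rho_\alpha$. With the remaining probability, the batch is *idle*.
4. In a batch that chose $\alpha$, play $y_{\alpha,j}$ in the rounds $t\equiv o+j$. Summing over this batch, compute
$$\Sigma=w\sum_{j=0}^D\omega_{\alpha,j}\sum_{t\equiv o+j}F_t(y_{\alpha,j}).$$
In an idle batch, play in those rounds from the distribution proportional to $q-\bar q_{k,j}$.
5. With $\sigma_k=C2^{-ks}\ell_k$ for a sufficiently large constant $C$, return
$$g=\frac{m+1}J\sum_{\text{batches}}\Big[\frac{u_\alpha\Sigma+\sigma_k|u_\alpha|}{\rho_\alpha}-\sigma_k\sum_{\alpha'\in\mathcal A_k}|u_{\alpha'}|\Big],\tag{4}$$
where the fraction is zero for an idle batch.

**Theorem 4** *Suppose that Assumption 1 holds and $w\ge D+1$. Use Algorithm 3 as the measuring procedure in Algorithm 2, with $\psi(x)=x\log x/\eta$, $\lambda=0$, and $\eta,\mu$ as in Appendix C.3. The resulting bandit learner satisfies*
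$$\mathfrak R(T)\le\widetilde O\big(\mathcal R(T,w)+w^2\big).$$
*For $s\le2$, a free-query learner attains the same bound for every $w\ge3$.*

The three terms of $\mathcal R$ are the costs of prediction with full information, of searching a fixed function, and of comparing values observed in different rounds. Long batches at one level leave the other levels unobserved, and replay pays for the resulting variance.

**Corollary 2** *For every $d\ge1$, $s>0$ and $D+1\le w\le T^{1/4}$, the minimax regret is $\widetilde\Theta(\mathcal R(T,w))$ for both kinds of learner. For $s\le1$, this covers all $2\le w\le T^{1/4}$. For $d\le s$, the rate is the full-information rate $\widetilde\Theta(\sqrt T)$.*

## 7. Conclusion

One window-smoothed value per round gives polynomially smaller global regret than ordinary bandit feedback. We have determined the improvement on finite sets and on all Hölder classes.

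The bounds concern expected regret with exact values, and we make no claim of computational efficiency on the cube. Two ranges are not fully settled. One consists of windows so long that the additive $w^2$ term dominates. The other is $2\le w\le D$ for $s>1$, outside the free-query case of Theorem 4.

## References

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

V. Braverman, S. Garg, C. Wang, D. Woodruff, and S. Zhou. Online learning with limited information in the sliding window model. arXiv:2601.03533, 2026.

S. Bubeck, M. Cohen, and Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.

S. Bubeck, Y. Li, H. Luo, and C.-Y. Wei. Improved path-length regret bounds for bandits. *COLT*, 2019.

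N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.

N. Cesa-Bianchi, C. Gentile, and Y. Mansour. Nonstochastic bandits with composite anonymous feedback. *COLT*, 2018.

K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.

Z. Guan, Y. Zhou, and Y. Liang. Online nonconvex optimization with limited instantaneous oracle feedback. *COLT*, 2023.

Z. Guan, Y. Zhou, and Y. Liang. On the hardness of online nonconvex optimization with single oracle feedback. *ICLR*, 2024.

N. Hallak. A stationarity-based regret framework for time-varying nonconvex composite optimization. arXiv:2611.27218, 2026.

N. Hallak, P. Mertikopoulos, and V. Cevher. Regret minimization in stochastic non-convex learning via a proximal-gradient approach. *ICML*, 2021.

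E. Hazan, K. Singh, and C. Zhang. Efficient regret minimization in non-convex games. *ICML*, 2017.

A. Héliou, M. Martin, P. Mertikopoulos, and T. Rahier. Zeroth-order non-convex learning via hierarchical dual averaging. *ICML*, 2021.

H. Helson and G. Szegő. A problem in prediction theory. *Ann. Mat. Pura Appl.*, 1960.

R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*, 2004.

W. Krichene, M. Balandat, C. Tomlin, and A. Bayen. The Hedge algorithm on a continuum. *ICML*, 2015.

S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. *NeurIPS*, 2011.

A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*, 2017.

G. Robert and G. Bianchin. Direct search methods for online nonconvex optimization under inexact bandit feedback. arXiv:2608.08979, 2026.

Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.

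Y. Wang, S. Balakrishnan, and A. Singh. Optimization of smooth functions with noisy observations: Local minimax rates. arXiv:1803.08586, 2018.

M. Zhang. Toward optimal second-order path-length guarantee for adversarial multi-armed bandits. arXiv:2608.15996, 2026.

Y. Zhang, Y. Zhou, K. Ji, and M. Zavlanos. A new one-point residual-feedback oracle for black-box learning and control. *Automatica*, 2022.

J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. *AISTATS*, 2020.

## Appendix A. Proofs of Section 4

### A.1. Proof of Lemma 1

Let $z=e^{\mathrm i\theta}$ with $|\theta|\le\pi$, and put $Z=z^w$. Define
$$P_m(z)=\sum_{j=0}^{m-1}z^j,\qquad \Phi_m=|P_m|^2/m.$$
Write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients.

It suffices to find a real polynomial $A(z)=\sum_{k\ge1}a_kz^k$ with $\|A\|_1=O(\log^4(2w))$ and
$$\operatorname{Re}(AP_w)\ge\Phi_w-8\quad\text{on the unit circle}.\tag{5}$$
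Indeed, put $\hat y=\sum_ty_tz^t$. With normalized measure on the circle, Parseval's identity gives
$$\sum_{\tau<t}a_{t-\tau}Y_\tau y_t=\frac1w\int\operatorname{Re}(AP_w)|\hat y|^2\ge\frac1w\int(\Phi_w-8)|\hat y|^2=\sum_tY_t^2-\frac8w\sum_ty_t^2.$$

**Step 1: a kernel with values in a sector.** Let $K_m(z)=1+2\sum_{j=1}^{m-1}(1-j/m)z^j$. Then $\operatorname{Re}K_m=\Phi_m\ge0$, $\|K_m\|_1=m$, and $\|(1-z)K_m\|_1\le4$. With $H_w=\sum_{m\le w}1/m$, form the convex combination
$$K=\frac12K_w+\frac1{2H_w}\sum_{m=1}^w\frac{K_m}m.$$
It has degree less than $w$, and $K(0)=1$.

Put $m_0=\min\{w,\lfloor\pi/|\theta|\rfloor\}\ge1$, with $m_0=w$ at $\theta=0$. Since $|1-z|\ge2|\theta|/\pi$,
$$|K|\le\min\{w,\,4/|1-z|\}\le4m_0.$$
For $m\le m_0$ we have $|P_m|\ge2m/\pi$, so $\Phi_m/m\ge4/\pi^2$. Hence $\operatorname{Re}K\ge2m_0/(\pi^2H_w)$. With $\Lambda=20H_w$, we obtain
$$|\operatorname{Im}K|\le\Lambda\operatorname{Re}K,\qquad \operatorname{Re}K\ge\Phi_w/2.\tag{6}$$

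**Step 2: two polynomials that vanish at $Z=1$.** Set
$$n=\lceil145\Lambda^2\rceil,\qquad B(Z)=\frac1n\sum_{k=1}^nZ^k,\qquad U=1-B.$$
Using $|\sin3x|\le3|\sin x|$ and $|\operatorname{Im}U|\le|B|$,
$$\Lambda|\operatorname{Im}U^3|\le3\Lambda|U|^2|B|\le|U|^2\Big(\frac14+9\Lambda^2|B|^2\Big).$$
The right side has mean at most $\frac14(1+\frac1n)+36\Lambda^2/n\le\frac12$. The mean of $|1-Z|^2$ is $2$. Thus for some $c\in[\frac14,\frac12]$, the even trigonometric polynomial
$$R=|U|^2\Big(\frac14+9\Lambda^2|B|^2\Big)+c|1-Z|^2$$
has mean $1$.

Let $\phi(Z)$ be the real polynomial with $\operatorname{Re}\phi=R$ on the circle. Both $\phi$ and $U^3$ equal $1$ at $Z=0$ and vanish at $Z=1$. Both have degree at most $3n$ and coefficient norm $O(\Lambda^2)$. Moreover,
$$\operatorname{Re}\phi-\Lambda|\operatorname{Im}U^3|\ge\tfrac14|1-Z|^2.\tag{7}$$

**Step 3: the filter.** Define
$$H(z)=\frac{\phi(Z)+U(Z)^3}2K(z)+\frac{\phi(Z)-U(Z)^3}2K(1/z).$$
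Since $Z$ divides $\phi-U^3$ and $\deg K<w$, this is a polynomial with $H(0)=1$.

Both $\phi\pm U^3$ are divisible by $1-Z=(1-z)P_w$, so $H/P_w$ is also a polynomial. Division by $1-Z$ replaces coefficients by partial sums, which increases these two coefficient norms by a factor of at most $3n$. The norms of $(1-z)K(z)$ and $(1-z)K(1/z)$ are at most $4$. Therefore $\|H/P_w\|_1=O(\Lambda^4)$.

On the circle, $H=\phi\operatorname{Re}K+\mathrm iU^3\operatorname{Im}K$. By (6) and (7),
$$\operatorname{Re}H\ge\tfrac18|1-Z|^2\Phi_w.$$
Now take
$$A=\frac{4H}{P_w}+\frac{zP_w}w-4(1-z).$$
It has zero constant term and norm $O(\Lambda^4)$. Since $zP_w^2/w=Z\Phi_w$ and $\operatorname{Re}Z=1-\frac12|1-Z|^2$,
$$\operatorname{Re}(AP_w)=4\operatorname{Re}H+\Phi_w\operatorname{Re}Z-4\operatorname{Re}(1-Z)\ge\Phi_w-8.$$
This proves (5). ∎

### A.2. Proof of Lemma 2

Take $E=\{1,\dots,\ell\}$ and apply Lemma 1 to $y\mathbf 1_E$. Its moving average vanishes for $t\le0$ and equals $Y_t$ for $w\le t\le\ell$. For $1\le t<w$, it differs from $Y_t$ by at most $1$. Replacing it by $Y$ therefore costs at most $w+w\sum_k|a_k|=w\Gamma\le\ell/w$. This proves the first inequality.

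For the second, note that $|\sum_Ey_t-\sum_EY_t|\le w$. Separating the pairs of indices at distance less than $w$,
$$\Big(\sum_Ey_t\Big)^2\le2w^2+2\Big(\sum_EY_t\Big)^2\le2w^2+4\sum_{\tau+w\le t'}Y_\tau Y_{t'}+4w\sum_EY_t^2.$$
When $t'\ge\tau+w$, the average $Y_{t'}$ involves only $y_t$ with $\tau<t\le\ell$. Hence the middle sum equals $\sum_{\tau<t}b'_{t,\tau}Y_\tau y_t$ for fixed coefficients $b'_{t,\tau}\in[0,1]$.

Apply the first inequality to the last sum and set $b_{t,\tau}=4b'_{t,\tau}+4wa_{t-\tau}$. The absolute row sums are at most $4\ell+4w\Gamma\le8\ell$. The constant term is $2w^2+36\ell\le38\ell$. ∎

### A.3. Proof of Lemma 3

Consider the event that $\xi_t=0$, round $\tau$ is selected, and $\xi_\tau=1$. It has probability $\pi_{t,\tau}/4$ and is independent of $(X_\tau,X_t)$. The term $\frac12$ in the replay probability contributes nothing by symmetry. Thus
$$\mathbb Ef_t(x_t)-\langle q,f_t\rangle=-2\sum_{\tau<t}\sum_{i,j}q_iq_j\,c_{t,\tau}(i,j)\,F_\tau(i)\big(f_t(i)-f_t(j)\big).$$
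Since $c_{t,\tau}$ is symmetric, the right side equals
$$-\sum_{\tau<t}\sum_{i,j}q_iq_j\,c_{t,\tau}(i,j)\big(F_\tau(i)-F_\tau(j)\big)\big(f_t(i)-f_t(j)\big).$$
Sum over $t\in E$ and apply Lemma 2 to each sequence $y_t=f_t(i)-f_t(j)$. By symmetry, $(\lambda_i+\lambda_j)/2$ may then be replaced by $\lambda_i$. ∎

### A.4. Proof of Proposition 1

Let $\mathcal D_\psi$ be the scalar Bregman divergence. We claim that for $p,q>0$ and $v\ge-q/(4h(q))$,
$$(q-p)v-\mathcal D_\psi(p,q)\le2h(q)v^2.\tag{8}$$
On $(0,2q]$ we have $\psi''\ge1/(4h(q))$. The left side of (8) is concave in $p$, and its derivative at $p=2q$ is at most $-v-q/(4h(q))\le0$. It therefore suffices to consider $p\le2q$. There $\mathcal D_\psi(p,q)\ge(p-q)^2/(8h(q))$, which gives (8). For arbitrary $v$ and $p,q\le1$, the left side is at most $|v|$.

There are $n\le2T/\ell$ epochs, the last one completed with zero losses. Let $i^*$ be optimal and put $p^*=(1-1/T)\mathbf e_{i^*}+\mathbf 1/(NT)\in\mathcal P$. Comparing with $p^*$ instead of $i^*$ costs at most $1$.

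Set $\hat g_e=2\bar g$ in measuring epochs and $\hat g_e=0$ otherwise. Multiples of $\mathbf 1$ do not affect the update, so its optimality condition gives
$$\langle q_e-p^*,\hat g_e\rangle\le\mathcal D(p^*,q_e)-\mathcal D(p^*,q_{e+1})+\langle q_e-q_{e+1},\hat g_e\rangle-\mathcal D(q_{e+1},q_e).$$
Summation by parts gives
$$\sum_e\langle q_e-p^*,r_e-r_{e-1}\rangle\le\sum_e\langle q_e-q_{e+1},r_e\rangle+w.$$
Combining these with (M2),
$$\mathbb E\sum_e\langle q_e-p^*,L_e\rangle\le\mathcal D(p^*,q_1)+w+2n\beta+\sum_e\mathbb E\big[\langle q_e-q_{e+1},\hat g_e+r_e\rangle-\mathcal D(q_{e+1},q_e)\big].$$

The bracket vanishes in a replay epoch. In a measuring epoch, write $q=q_e$ and $v_i=2\bar g_i+r_e(i)$. If the hypothesis of (8) fails in coordinate $i$, then $r_e\ge0$ implies $\bar g_i<-q_i/(8h(q_i))$ and $|v_i|\le2|\bar g_i|$. Otherwise we use
$$2h(q_i)v_i^2\le16h(q_i)\bar g_i^2+4\eta q_iw^2.$$
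By (M3), the bracket has conditional mean at most $Q_e+V+4\eta w^2$.

By (M1), a measuring epoch has expected loss $\langle q_e,L_e\rangle$. By Lemma 3, a replay epoch exceeds this by at most $-Q_e+9\ell\bar\lambda/w+38\mu\ell$. Each kind has probability $\frac12$, so $Q_e$ cancels. Finally, $\mathcal D(p^*,q_1)=\Psi(p^*)-\Psi(q_1)$ because $q_1$ is uniform. ∎

## Appendix B. Proofs of Section 5

### B.1. Proof of Theorem 1

**The term $\sqrt{NT/w}$.** Under $\mathbb P_0$, let all losses be independent fair bits. Under $\mathbb P_i$, let decision $i$ have mean $\frac12-\delta$ instead, where $\delta=\frac18\min\{1,\sqrt{N/(wT)}\}$. Reveal all bits in each queried window.

A query reveals at most $w$ new bits, all belonging to one decision. The chain rule for transcripts gives $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4\delta^2wT$. By Pinsker's inequality,
$$\frac1N\sum_i\mathbb E_i\frac{\#\{t:x_t=i\}}T\le\frac1N+\sqrt{\frac{2\delta^2wT}N}\le\frac34.$$
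The average regret is at least $\delta T/4$, so some fixed sequence has at least this regret.

**The term $N$.** Let $f_t=\mathbf 1-\mathbf e_i$ for a uniform $i$. On the all-ones sequence, the first $T_0=\min\{T,\lfloor N/4\rfloor\}$ rounds play or query at most $N/2$ decisions. With probability at least $\frac12$ they miss $i$, and the two runs then coincide. The regret is at least $T_0/2$.

**The term $\sqrt{T\log N}$.** Let $k=\min\{T,\lfloor\log_2N\rfloor\}$, and label the decisions by $k$-bit strings so that every string occurs. Use $k$ blocks of length $\lfloor T/k\rfloor$, followed by zero losses. In each round of block $j$, the loss of a decision is its $j$th bit XOR a fresh common fair bit. The learner pays $\frac12$ per round in expectation. The best decision gains $\Omega(\sqrt{T/k})$ per block in expectation. This completes (i).

**Part (ii).** Following Bubeck et al. (2019), give each decision $j$ a list of independent bits, with the means used in the first construction. Let $f_t(j)$ be the first bit of its list that has not yet been revealed. A query to $j$ reveals that bit.

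The revealed bits and the past queries determine $F_t(z_t)$. Each query reveals only one new bit, and all entries of $f_t$ are unseen when $x_t$ is chosen. The first argument therefore applies with $w$ replaced by $1$. ∎

### B.2. Proof of Theorem 2

The bound is trivial if $\ell>T$, so assume $\ell\le T$. We have
$$\frac1{h(x)}=\frac1{\eta x}+\frac1{\eta'x^{3/2}}+\frac\gamma{x^2},$$
which meets the requirements on $h$. Write $h_i=h(q_i)$. Then
$$\lambda_i\le\frac{32}\gamma\le\frac1{32\Gamma},\qquad \mu\le\frac1{256\ell},\qquad \sum_i\frac{h_i}{q_i}\le\eta'\sqrt N.$$
We may take $\bar\lambda=32\eta'\sqrt N$. Condition (M1) is immediate.

**Mean.** Put $r_e=\sum_{j=0}^{w-1}(1-\frac{j+1}w)f_{e\ell-j}$, so that $\sum_{t\in E}F_t=L_e+r_{e-1}-r_e$. Let $\bar g=g+(\sum_tv_t-\langle q,L_e\rangle)\mathbf 1$. By (2),
$$\bar g_i=\sum_{t\in E}F_t(i)-\langle q,L_e\rangle+M_i,\qquad M_i=\sum_{t\in E}\Big(\frac{\mathbf 1\{X_t=i\}}{q_i}-1\Big)\big(F_t(i)-v_t\big).$$
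Each $M_i$ is a sum of martingale differences. Hence (M2) holds with $\beta=0$.

**Second moment.** Since $|F_t-F_{t-1}|\le1/w$,
$$\mathbb EM_i^2\le\frac1{q_i}\Big[1+\frac{2\ell}{w^2}+2\sum_jq_j\sum_{t\in E}\big(F_t(i)-F_t(j)\big)^2\Big].$$
Also $\mathbb E\bar g_i^2\le2(L_e(i)-\langle q,L_e\rangle)^2+2w^2+\mathbb EM_i^2$. Using $h_i\le\eta q_i$, the definition (1), and our choices of $\lambda$ and $\mu$,
$$16\sum_ih_i\mathbb E\bar g_i^2\le Q_e+32\eta w^2+48\eta'\sqrt N\,\ell/w^2.$$

**Tail.** Let $n_i\sim\mathrm{Bin}(\ell,q_i)$ count the plays of $i$. We have
$$|\bar g_i|\le\frac{n_i}{q_i}+\ell,\qquad \frac{q_i}{8h_i}\ge512\ell+\frac{\gamma}{8q_i}.$$
The tail event in (M3) therefore implies $n_i>511\ell q_i+\gamma/8$ and $|\bar g_i|\le2n_i/q_i$. Since $\mathbb E[n_i\exp(n_i)]\le3\ell q_i\exp(2\ell q_i)$, the tail terms sum to at most $12N\ell\exp(-\gamma/8)\le12\ell/T$.

Thus (M3) holds with $V=32\eta w^2+48\eta'\sqrt N\ell/w^2+12\ell/T$. Proposition 1 gives
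$$\mathfrak R(T)\le\frac{\log N}\eta+\frac{4\sqrt N}{\eta'}+\gamma N\log T+O\Big(w+\eta T+\frac{\eta'\sqrt N\,T}w\Big).$$
Substituting the parameters proves the theorem. ∎

## Appendix C. Proofs of Section 6

### C.1. Proof of Theorem 3

Divide the cube into $N=n_0^d$ equal cells, with $n_0\ge8$. In the interior of cell $j$, place a rescaled copy $\chi_j$ of a fixed smooth bump, with $0\le\chi_j\le1$ and value $1$ at the center. In this subsection, $\epsilon=c_0n_0^{-s}$. For a small constant $c_0$, the function $c+\epsilon\sum_jv_j\chi_j$ lies in $\mathcal H^s$ whenever $c\in[\frac14,\frac34]$ and $|v_j|\le2$.

Taking $n_0=8$ and $f_t=\frac12\pm\epsilon(\chi_1-\chi_2)$ with independent fair signs gives regret $\Omega(\sqrt T)$. Next take the least $n_0\ge8$ with $N\ge4T$, and $f_t=\frac12-\epsilon\chi_i$ for a uniform $i$. The argument for the term $N$ in Appendix B.1 gives $\Omega(T^{1-s/d})$.

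For the remaining term we may assume that $T$ is large. Set
$$n_0=\big\lceil(CwT\log T)^{1/(d+s)}\big\rceil,\qquad \nu^2=\frac1{200\log T},$$
for a large constant $C$. Then $N\le T^3$, and we must prove regret $\Omega(\epsilon T)$.

If $\epsilon<1/T$, the first bound suffices. If $w\epsilon>1$, then $\epsilon\le(wT)^{-s/(d+s)}$ implies $\epsilon\le T^{-s/d}$, and the second bound suffices. Otherwise $n=\lfloor1/(w\epsilon)\rfloor$ satisfies $n\ge1$ and $nw\le T$.

**Step 1: the losses.** Cover the horizon by at most $2T/(nw)$ consecutive blocks $B_b$ of length $nw$. Let $B_b^+$ consist of $B_b$ and the next $w$ rounds. Let $\mathcal V_b$ be the space of sequences supported on $B_b^+$ that sum to zero on each residue class modulo $w$.

Draw independent centered isotropic Gaussian vectors $G_b\in\mathbb R^N$ and $\zeta_b\in\mathcal V_b$, with variances $\nu^2$ and $\sigma^2=\nu^2/(16n)$ respectively. Put
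$$\zeta=\sum_b\zeta_b,\qquad C_t=\sum_{j\ge0}\zeta(t-jw),\qquad c_t=C_t-C_{t-1}.$$
Under $\mathbb P_i$, the loss in a round $t\le T$ of $B_b$ is
$$f_t=\frac12+c_t+\epsilon\sum_j\big(G_b(j)-\mathbf 1\{j=i\}\big)\chi_j.$$
Under $\mathbb P_0$, the indicator is omitted. We extend the learner arbitrarily to all real feedback.

By the zero-sum condition, at most two blocks contribute to $C_t$. Each contributes variance at most $(n+1)\sigma^2$, so $\operatorname{Var}c_t\le\nu^2$. Call the losses *good* if all $|c_t|$ with $t\le T$ and all $|G_b(j)|$ are at most $\frac14$. By a union bound, this has probability at least $\frac34$.

Good losses satisfy Assumption 1. Under $\mathbb P_i$, each is minimized at the center of cell $i$, and every point outside the interior of that cell costs at least $\epsilon/2$ more.

**Step 2: the information bound.** Fix the learner's random seed. Given its queries, define matrices
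$$M_b(t,j)=\epsilon\,\big|B_b\cap(t-w,t]\big|\,\chi_j(z_t),$$
with zero rows for $t>T$. The rows vanish outside $B_b^+$ and have norm at most $\epsilon w$. Since $C_t-C_{t-w}=\zeta(t)$, the feedback under $\mathbb P_i$ is
$$wF_t(z_t)=\frac{\min\{t,w\}}2+\sum_b\big[M_b(G_b-\mathbf e_i)+\zeta_b\big](t).$$

Under $\mathbb P_0$, these are adaptively chosen linear measurements of the standard Gaussian vector $(G_b/\nu,\zeta_b/\sigma)_b$. Under $\mathbb P_i$, that vector is shifted by $\theta_i=(-\mathbf e_i/\nu,0)_b$.

Orthonormalize the measurement vectors in order. Conditionally on the past, each new direction gives a Gaussian of variance one, whose mean is shifted by the inner product of that direction with $\theta_i$. The chain rule for transcripts yields
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\tfrac12\mathbb E_0\|\Pi\theta_i\|^2,$$
where $\Pi$ projects onto the span of the realized measurement vectors.

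For each residue class modulo $w$, sum the corresponding rows of $M_b$. Let $\Pi_b$ project $\mathbb R^N$ onto the span of these $w$ sums. Then $M_b(I-\Pi_b)\mathbf e_i\in\mathcal V_b$, and
$$\theta_i'=\Big(-\frac{\Pi_b\mathbf e_i}\nu,\;-\frac{M_b(I-\Pi_b)\mathbf e_i}\sigma\Big)_b$$
has the same realized measurements as $\theta_i$. Hence $\|\Pi\theta_i\|\le\|\theta_i'\|$. Because $nw\epsilon\le1$, block $b$ contributes to $\sum_i\|\theta_i'\|^2$ at most
$$\frac w{\nu^2}+\frac{\|M_b\|_F^2}{\sigma^2}\le\frac w{\nu^2}\big(1+16n(n+1)\epsilon^2w^2\big)\le\frac{33w}{\nu^2}.$$
For $C$ large, it follows that
$$\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{33T}{n\nu^2}\le\frac{66Tw\epsilon}{\nu^2}\le\frac N8.\tag{9}$$
This bound persists after averaging over the seed.

**Step 3: the regret.** Let $\mathcal E_i$ be the event that at least half of the decisions lie in the interior of cell $i$. At most two of these events occur together. By (9) and Pinsker's inequality,
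$$\frac1N\sum_i\mathbb P_i(\mathcal E_i)\le\frac2N+\frac14\le\frac12.$$
So for some $i$, with probability at least $\frac14$, the losses are good and $\mathcal E_i$ fails. The realized regret is then at least $\epsilon T/4$. It is nonnegative for all good losses, so some fixed good sequence has expected regret at least $\epsilon T/16$.

**The case $w=1$.** Use $f_t=\frac12+c_t-\epsilon\chi_i$ with independent $c_t\sim\mathcal N(0,\nu^2)$ and $n_0=\lceil(CT\log T)^{1/(d+2s)}\rceil$. The divergences sum to at most $T\epsilon^2/(2\nu^2)\le N/8$, and Step 3 applies. ∎

### C.2. Proof of Lemma 4

Let $\varphi(x)\in\mathbb R^D$ list the monomials of degree at most $s_0$. A list $(y_1,\dots,y_D)$ *covers* $x$ if $\varphi(x)=\sum_jc_j\varphi(y_j)$ for some $|c_j|\le1$. Among any $D+1$ points, one is covered by the others: take a linear dependence and solve for a term with the largest absolute coefficient.

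**Random lists.** For each level $k=0,\dots,m$, partition the cube into dyadic cells of side $2^{-k}$. Process all cells at all levels independently. Start with the set $R$ of grid points in the cell. While $R$ is nonempty, draw a list of $D$ independent points from $q(\cdot\mid R)$, assign to it all points of $R$ that it covers, and remove those points from $R$.

By exchangeability, each step removes at least a $1/(D+1)$ fraction of $q(R)$ in expectation. A nonempty set has mass at least $1/(NT)$. The probability of more than $j$ steps is thus at most $NT(1-\frac1{D+1})^j$. Hence the expected number of lists in a cell is at most some $\kappa_0=O(\log T)$, with $\kappa_0\ge1$.

Let $\mathcal Y_k(x)$ be the list assigned to $x$ at level $k$. In one step, the assigned mass is at most $q(R)$, and a given $y$ enters the list with probability at most $Dq(y)/q(R)$. Therefore
$$\sum_xq(x)\,\mathbb P\big(y\in\mathcal Y_k(x)\big)\le D\kappa_0\,q(y).\tag{10}$$

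Using the covering coefficients, define $A_kf(x)=\sum_jc_jf(y_j)$. This operator reproduces polynomials of degree at most $s_0$, so $\|A_mf-f\|_\infty=O(2^{-ms})$ for $f\in\mathcal H^s$. Finally, draw $X_0\sim q$ and put $\mathcal Y_{-1}(x)=\{X_0\}$ and $A_{-1}f(x)=f(X_0)$. Inequality (10) also holds for $k=-1$.

**Stencils.** Let $W=W_k(x)=\mathcal Y_k(x)\cup\mathcal Y_{k-1}(x)$. We can write
$$(A_k-A_{k-1})f(x)=\sum_{y\in W}v_x(y)f(y),\qquad \sum_y|v_x(y)|\le2D.$$
For $k\ge1$, the set $W$ lies in one cell of level $k-1$, and $\sum_yv_x(y)\varphi(y)=0$.

For each set $W$ that occurs, choose $W'\subseteq W$ such that $\varphi(W')$ is a basis of $\operatorname{span}\varphi(W)$ of maximum volume. By Cramer's rule, every $y\in W\setminus W'$ satisfies $\varphi(y)=\sum_{y'\in W'}c_{y,y'}\varphi(y')$ with $|c_{y,y'}|\le1$. For these $y$, define
$$S_{W,y}f=f(y)-\sum_{y'\in W'}c_{y,y'}f(y'),\qquad u_{W,y}(x)=v_x(y)\mathbf 1\{W_k(x)=W\}.$$
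The functional $v_x-\sum_{y\in W\setminus W'}v_x(y)S_{W,y}$ is supported on $W'$ and annihilates $\varphi$, so it is zero. Thus $\Delta_k=A_k-A_{k-1}$.

For $k=0$, use $W'=\{X_0\}$ and $S_{W,y}f=f(y)-f(X_0)$. The same identity holds because $\sum_yv_x(y)=0$. Discard the pairs with $u_{W,y}=0$. Pad each stencil to $D+1$ points by repeating one of its points with coefficient zero.

**Properties.** The sum of the $\Delta_k$ is $A_m-A_{-1}$. For $k\ge1$, each stencil annihilates the approximating polynomial on its cell, and for $k=0$ we have $|S_{W,y}f|\le1$. This proves (i).

The first part of (ii) is the bound on $v_x$. By independence, each level-$k$ cell produces at most $\kappa_0^2$ sets $W$ in expectation. Each set gives at most $2D$ stencils.

By (10) at levels $k$ and $k-1$,
$$\mathbb E\sum_{\alpha\in\mathcal A_k}\langle q,|u_\alpha|\rangle\,\mathbf 1\{y\text{ is a point of }S_\alpha\}\le2D\sum_xq(x)\mathbb P(y\in W_k(x))\le4D^2\kappa_0q(y).$$
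Taking $\kappa=8D^2\kappa_0$ proves (ii) and (iii). ∎

### C.3. Proof of Theorem 4

We have $\ell=\widetilde O(w^2+\sqrt T)$, so the bound is trivial if $\ell>T$. Otherwise we verify the conditions of Proposition 1. Write $\|v\|_q^2=\sum_xq(x)v(x)^2$. Note that $\sum_{\alpha\in\mathcal A_k}\rho_\alpha\le1$ by Lemma 4(ii).

**Marginals.** Given $k$, the non-idle batches contribute $\bar q_{k,j}$ to the law of a decision in position $j$. A batch is idle with probability $1-\sum_y\bar q_{k,j}(y)$, so idle batches contribute exactly $q-\bar q_{k,j}$. This proves (M1).

**One batch.** Consider the batch with offset $o$ in the interval $(t_0,t_0+\ell_k]$, and put $I=(t_0,t_0+\ell_k]+o-w$. The windows observed in position $j$ tile $I+j$. Hence
$$\Sigma=\sum_{j=0}^D\omega_{\alpha,j}\sum_{t\in I+j}f_t(y_{\alpha,j})=\sum_{t\in I}S_\alpha f_t+O(1).\tag{11}$$
By Lemma 4(i) and $2^{-ks}\ell_k\ge1$, we get $|\Sigma|\le\sigma_k$. The fraction in (4) is therefore nonnegative, and pointwise
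$$g\ge-O\big((m+1)\ell\big).\tag{12}$$

**Mean.** Define
$$\widetilde L=\frac1J\sum_o\sum_{t\in E+o-w}f_t=L_e+r_{e-1}-r_e,\qquad r_e=\frac1J\sum_o\sum_{t=e\ell+o-w+1}^{e\ell}f_t.$$
The vector $r_e$ is deterministic and lies in $[0,w]^N$, and $r_0=0$.

Condition on $k$ and on the families. The two terms involving $\sigma_k$ in (4) cancel in expectation. For fixed $o$ and $j$, the intervals $I+j$ tile $E+o-w+j$. So the shift error in (11) occurs only once per offset and epoch in the conditional mean. By Lemma 4(ii),
$$\mathbb E[g\mid k,\text{families}]=(m+1)\big(\Delta_k\widetilde L+\delta_k\big),\qquad \|\delta_k\|_\infty=O(1).\tag{13}$$
Now average over $k$ and the families, and apply Lemma 4(i) to $\widetilde L/\ell\in\mathcal H^s$. Since $\epsilon\ell\ge1$, condition (M2) holds with
$$\beta=O(m+1+\epsilon\ell)=\widetilde O(\epsilon\ell).$$

**Second moment.** Stencils annihilate constants. For any $v:G\to\mathbb R$, Cauchy–Schwarz and Lemma 4(ii) and (iii) therefore give
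$$\mathbb E\|\Delta_kv\|_q^2\le2D\kappa\,\mathbb E\sum_\alpha\rho_\alpha(S_\alpha v)^2\le O(\kappa)\operatorname{Var}_q(v).$$
Since $\|\widetilde L-L_e\|_\infty\le w$, the conditional mean in (13) has expected squared norm at most $O(\log^3T)\,(\operatorname{Var}_q(L_e)+w^2)$.

Under the same conditioning, the $J\ell/\ell_k$ batches are independent. Also $\|u_\alpha\|_q^2\le2D\kappa\rho_\alpha$. The conditional variance of $g$ in this norm is therefore at most
$$\frac{(m+1)^2}{J^2}\cdot\frac{J\ell}{\ell_k}\cdot4\sigma_k^2\cdot2D\kappa|\mathcal A_k|.$$
We have $J=\Omega(w)$ and $\ell_k\le w+2\cdot2^{ks}$. Averaging over the families bounds this variance by
$$\widetilde O(\ell)\Big(2^{k(d-2s)}+\frac{2^{k(d-s)}}w\Big)\le\widetilde O(\ell)\Big(2+\epsilon^{2-d/s}+\frac{\epsilon^{1-d/s}}w\Big)\le\widetilde O(\ell\epsilon^2T),$$
where the last step uses (3). As $w^2\le\ell$ and $\epsilon^2T\ge1$, there is a constant $C_1$ such that
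$$16\eta\,\mathbb E\|g\|_q^2\le2C_1\eta\log^3T\cdot\operatorname{Var}_q(L_e)+\widetilde O(\eta\ell\epsilon^2T).$$

**Parameters.** For a small constant $c$, set
$$\eta=\min\Big\{\frac1{\epsilon T},\frac c{\ell\log^3T}\Big\},\qquad \mu=C_1\eta\log^3T.$$
Then $\mu\le1/(256\ell)$. Here $h(x)=\eta x$, and (12) gives $g\ge-1/(8\eta)$, so the tail term in (M3) vanishes for $\bar g=g$. Since $Q_e=2\mu\operatorname{Var}_q(L_e)$, condition (M3) holds with $V=\widetilde O(\eta\ell\epsilon^2T)$. Proposition 1 gives
$$\mathfrak R(T)\le\widetilde O\Big(\frac1\eta+\eta\epsilon^2T^2+\epsilon T+w\Big)=\widetilde O(\epsilon T+\ell)=\widetilde O\big(\mathcal R(T,w)+w^2\big).$$

**Free queries with $s\le2$.** For $s\le1$ we have $D+1=2$, so assume $1<s\le2$. A stencil of level $k\ge1$ annihilates affine functions. Its positive and negative parts thus have equal mass and the same barycenter.

Merge the atoms of each part two at a time. This writes the stencil as a sum of at most $D+1$ functionals
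$$\pm\Big[af(y)+a'f(y')-(a+a')f\Big(\frac{ay+a'y'}{a+a'}\Big)\Big],$$
with bounded $a,a'>0$ and all points in the same cell. Each functional annihilates affine functions, so it is $O(2^{-ks})$ on $\mathcal H^s$. Stencils of level $0$ already have two points.

Split $\rho_\alpha$ evenly among the pieces of $S_\alpha$, and give each piece the function $u_\alpha$. Query the pieces in batches with three positions, using $J=\lfloor w/3\rfloor$, and draw every decision from $q$. The operators $\Delta_k$ are unchanged, and the other estimates above change only by constant factors. ∎
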